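# On the identification of the degree of individual level pleiotropy without cross world assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment is pleiotropic at the individual level if it changes two outcomes in the same person. This paper asks how many of $k$ outcomes a randomized treatment can be shown to change in one person. When the outcomes are independent within each arm, with arbitrary and unequal distributions, we prove that the sharp answer lies between $L$ and $L+\frac12L^{1/3}+7$. The quantity $L$ is obtained by dichotomizing the outcomes, counting them, and maximizing over one parameter. For Gaussian traits, the sharp answer is within five of the sum of the marginal total variation distances, rounded up, whatever the number of traits and the effect sizes. Under likelihood ratio ordering, the same bounds hold when treatment is assumed to act monotonically.

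**Keywords:** coupling, degree of pleiotropy, monotonicity, partial identification, potential outcomes.

## 1 Introduction

### 1.1 The degree of individual level pleiotropy

Zaidi and VanderWeele (2019) gave a counterfactual definition of pleiotropy for two binary outcomes $Y$ and $Z$. They showed that if $X$ is randomized and
$$\Pr(Y=1,Z=1\mid X=1)+\Pr(Y=0,Z=0\mid X=0)>1,$$
then there are individuals in whom treatment causes both outcomes. With many traits, it is natural to ask how large the number of outcomes changed in one individual must be.

Counting the traits whose distributions differ between arms does not answer this question, because different traits may be changed in different people. Nor is it enough to examine pairs. In an example below, no pair satisfies the inequality above, yet some individual has at least ten outcomes changed.

Our first contribution is an explicit formula for the sharp bound, correct up to a lower order term that does not depend on the number of outcomes. Our second concerns independent Gaussian traits, for which we show that the joint distribution adds almost nothing to the margins. We then show that monotonicity assumptions add little as well. The main work is to construct a population that reproduces both arms exactly and in which nobody has many outcomes changed.

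## 2 Quantification of the degree of pleiotropy

### 2.1 Notation and assumptions

Let $X\in\{0,1\}$ be the treatment and $Y=(Y^1,\dots,Y^k)$ the outcomes. Each $Y^j$ takes values in a Euclidean space, so it may be a single trait or a block of correlated traits. The population is a probability space of individuals $\omega$ with counterfactuals $Y_0(\omega)$ and $Y_1(\omega)$. We assume randomization and consistency throughout. The law $P$ of $Y_0$ and the law $Q$ of $Y_1$ are then the observed laws in the two arms. Their margins are $P_j$ and $Q_j$. Put
$$N(\omega)=\#\{j:Y_1^j(\omega)\ne Y_0^j(\omega)\}.$$

**Definition (Identified degree of pleiotropy).** The identified degree $\delta$ is the least integer $r$ such that some joint law of $(Y_0,Y_1)$ with margins $P$ and $Q$ has $N\le r$ almost surely.

Every such joint law, or coupling, is compatible with the trial. The observed distribution therefore proves that a subpopulation of positive probability has $N\ge\delta$, and it cannot prove that anyone has $N>\delta$. In the language of optimal transport, $\delta$ is the $\infty$-Wasserstein distance for the Hamming metric.

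We call the outcomes *independent within arms* if $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$. This is a testable property of the observed distribution. It does not require the pairs $(Y_0^j,Y_1^j)$ to be independent across $j$, which would be a cross world assumption. We say that the arms *overlap* if $P_j$ and $Q_j$ have the same null sets for every $j$.

For $\lambda\neq0$ define
$$h_j(\lambda)=\sup_A\frac1\lambda\log\frac{1+(e^\lambda-1)Q_j(A)}{1+(e^\lambda-1)P_j(A)},$$
where $A$ ranges over Borel sets. Let $h_j(0)=\sup_A\{Q_j(A)-P_j(A)\}$ be the total variation distance. Set
$$K(\lambda)=\sum_jh_j(\lambda),\qquad L=\sup_{\lambda\in\mathbb R}K(\lambda),\qquad D=K(0).$$
For a binary outcome, the best $A$ is the value that treatment makes more likely. Under overlap, the best $A$ is always a likelihood ratio threshold, and $\lambda K(\lambda)$ has a right derivative, which we denote by $S(\lambda)$. The Appendix contains the proofs.

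### 2.2 Identification under randomization

**Theorem 1.** *Let the outcomes be independent within arms, and let the arms overlap. Then*
$$\lceil L\rceil\le\delta\le\lceil U\rceil+5,\qquad\text{where}\quad U=\sup_{\lambda\ne0}\min\Big\{S(\lambda),\;K(\lambda)+\frac{\log2}{|\lambda|}\Big\}.$$

**Corollary 2.** *Let the outcomes be independent within arms.*

*(a) For all $k$ and all margins, overlapping or not,*
$$L\le\delta\le L+\tfrac12L^{1/3}+7.$$

*(b) If all outcomes share one fixed pair of margins with a common finite support, then $\delta=L+O(1)$ as $k\to\infty$.*

The lower bound has a simple meaning. Dichotomize each outcome and count how many are positive. If nobody has more than $r$ outcomes changed, then treatment raises nobody's count by more than $r$. It therefore raises the normalized cumulant generating function of the count by at most $r$. Such functions are the basic monotone additive statistics of Mu et al. (2021). Corollary 2 says that no other use of the joint distribution does appreciably better.

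Several earlier results are related. Kallus (2022) gives sharp bounds on the fraction harmed in one outcome. Kwon and Roth (2026) give sharp bounds on the fraction affected within a principal stratum. Biswas et al. (2026) test how many traits a variant affects at the population level. None of these bounds the number of changes within a person.

The duality theorem of Strassen (1965) characterizes $\delta$ exactly, but through one inequality for every closed subset of the outcome space. The closest work to ours is that of Yu and Tan (2017) and Yu (2019). For identically distributed coordinates and $k\to\infty$, they study exponential rates for the least possible value of $\Pr(N>ck)$. A rate cannot show that this probability is exactly zero, and their setting excludes unequal effects and effects that shrink with $k$. Theorem 1 covers all of these at every $k$. For identically distributed binary outcomes the problem reduces to comparing two binomial laws, and an additive constant can also be deduced from Zubkov and Serov (2013).

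We next compare $\delta$ with what can be learned one outcome at a time. The benchmark is an application of systematic sampling (Madow, 1949).

**Proposition 3.** *Among all $P$ and $Q$ with given margins $P_j$ and $Q_j$, the least value of $\delta$ is $\lceil D\rceil$.*

**Theorem 4.** *Let $P=\mathcal N(0,I_k)$ and $Q=\mathcal N(\mu,I_k)$, so that $D=\sum_j\{2\Phi(|\mu_j|/2)-1\}$. For every $k$ and every $\mu\in\mathbb R^k$,*
$$\lceil D\rceil\le\delta\le\lceil D\rceil+5.$$

Every coupling changes at least $D$ traits on average. The usual way to attain this average is to couple each trait optimally and independently. Maximal couplings are used in this way to construct sparse adversarial perturbations (Delgosha et al., 2022). With many small effects, that construction leaves fluctuations of order $\sqrt D$ in $N$, and it changes every affected trait in some individuals. Theorem 4 shows that the largest value of $N$ can be held within six of the least possible mean.

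## 3 Identification with monotonicity assumptions

Zaidi and VanderWeele (2019) found that monotonicity makes direct effects easier to detect. For real valued outcomes, let $\delta^+$ be defined like $\delta$, but using only couplings with $Y_1^j\ge Y_0^j$ for all $j$.

**Theorem 5.** *Under the conditions of Theorem 1, let every outcome be real valued and every likelihood ratio $dQ_j/dP_j$ be nondecreasing. Then*
$$\delta\le\delta^+\le\lceil U\rceil+5\le L+\tfrac12L^{1/3}+7.$$
*In the setting of Theorem 4 with all $\mu_j\ge0$, we have $\delta^+\le\lceil D\rceil+5$.*

The likelihood ratio condition holds for binary outcomes whose risks treatment raises. For Gaussian traits, assuming that treatment never lowers any trait raises the identified degree by at most five.

## 4 Numerical illustration

Both examples are hypothetical. First take $10{,}000$ independent Gaussian traits, each shifted by $0.05$ standard deviations. Then $D\approx199.45$, so $200\le\delta\le205$. All $10{,}000$ traits are affected at the population level, but the data are exactly compatible with nobody having more than $205$ changed. Under the independent optimal coupling, about a third of individuals would exceed $205$.

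Next take $100$ independent binary outcomes, each with risk $0.01$ under control and $0.02$ under treatment. Here $D=1$, so the margins are compatible with no pleiotropy. No pair detects it either; for example, $0.02^2+0.99^2<1$. However, choosing $e^\lambda=501$ gives
$$L\ge100\,\frac{\log(11/6)}{\log501}>9.7.$$
Numerical maximization gives $L\approx9.82$, so $10\le\delta\le17$.

The second example also shows a limitation. The degree concerns existence, and the subpopulation that attains it may be extremely small. The proportion with $N\ge2$ is appreciable: it is at least
$$\Pr\Big(\sum_jY^j\ge4\;\Big|\;X=1\Big)-\Pr\Big(\sum_jY^j\ge3\;\Big|\;X=0\Big)\approx0.06.$$
The conclusion that someone has $N\ge10$, however, relies on independence far into the tails.

## 5 Generalizations and extensions

If the outcomes are independent within arms given a discrete baseline covariate, the results apply in each stratum. The identified degree is then the largest of the stratum degrees. Some restriction on dependence is necessary. If the outcomes are $k$ copies of one binary variable with risks $\frac12\mp\epsilon$, then $\delta=k$, whereas the margins give $L=2k\epsilon$. For Gaussian traits, one eigenvalue controls the effect of dependence.

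**Proposition 6.** *Let $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix with least eigenvalue $\rho>0$. Then*
$$\lceil D\rceil\le\delta\le\lceil D/\sqrt\rho\,\rceil+5.$$

## 6 Conclusion

For outcomes that are independent within arms, a one parameter calculation determines the number that treatment must change in some individual, up to a lower order term. For rare diseases this number can greatly exceed the sum of the risk differences. For Gaussian traits it is within a constant of the sum of the marginal total variation distances. We have not determined whether the term $\frac12L^{1/3}$ in Corollary 2 can always be replaced by a universal constant.

## References

Biswas, E., Chatterjee, N. and Wang, Z. (2026). Testing procedures for strict pleiotropy in genetic association studies. arXiv:2610.00962.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1317–1321.

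Delgosha, P., Hassani, H. and Pedarsani, R. (2022). Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* 36, 272–279.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. arXiv:2205.10327.

Kwon, S. and Roth, J. (2026). Testing mechanisms. arXiv:2404.11739.

MacGillivray, H. L. (1981). The mean, median, mode inequality and skewness for a class of densities. *Austral. J. Statist.* 23, 247–250.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). Monotone additive statistics. arXiv:2102.00618.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

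Yu, L. (2019). Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051.

Yu, L. and Tan, V. Y. F. (2017). Asymptotic coupling and its applications in information theory. arXiv:1712.06804.

Zaidi, J. M. and VanderWeele, T. J. (2019). On the identification of individual level pleiotropic, pure direct, and principal stratum direct effects without cross world assumptions. arXiv preprint.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.

## 7 Appendix

The construction behind Theorem 1 marks some outcomes in each arm, at a level $\lambda$, so that unmarked outcomes have the same law in both arms. Each arm varies $\lambda$ until it has used its allowance of marks. We show that the arms can stop at the same random level, with nearly the same marked set.

### 7.1 Preliminary lemmas

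Let $\mathcal M$ be a random subset of a finite set, with elements included independently and with probabilities in $(0,1)$. We use two known facts.

**(E)** The laws of $\mathcal M$ given $|\mathcal M|=n$ and given $|\mathcal M|=n+1$ can be coupled so that the first set is contained in the second (Efron, 1965, together with Strassen, 1965).

**(D)** The mass function of $|\mathcal M|$ is strictly log-concave by Newton's inequalities, and every mode is within distance one of the mean (Darroch, 1964).

Assume the conditions of Theorem 1. Outcomes with $P_j=Q_j$ contribute nothing to $K$ and can be held equal in the two arms, so we discard them.

**Thresholds.** Fix one outcome and omit its index. Let $p,q$ be densities for a common dominating measure, and let $\ell=q/p$. For $\theta$ strictly between the essential infimum and supremum of $\ell$, put
$$\alpha=\int(q-\theta p)^+,\quad\beta=\int(p-q/\theta)^+,\quad a=P(\ell>\theta),\quad b=Q(\ell>\theta).$$
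Truncating likelihood ratios in this way goes back to Huber (1965). We have $0<a<b<1$, $\alpha=b-\theta a$ and
$$1-\alpha=\theta(1-\beta)=\int\min(q,\theta p).$$

As $\theta$ increases, $\alpha$ decreases to zero with right derivative $-a$, and $\theta\beta$ increases from zero with right derivative $1-a$. Hence $\lambda=\log(\theta\beta/\alpha)$ is an increasing, locally bi-Lipschitz map onto $\mathbb R$. We regard all quantities as functions of $\lambda$, write $z=e^\lambda$, and use primes for right derivatives. Then
$$\theta=1-\alpha+z\alpha,\qquad\beta=z\alpha/\theta,\qquad\operatorname{logit}\beta=\operatorname{logit}\alpha+\lambda.\tag{1}$$

For any set $A$,
$$1+(z-1)Q(A)-\theta\{1+(z-1)P(A)\}=(z-1)\{Q(A)-\theta P(A)-\alpha\}.$$
The last bracket is nonpositive and vanishes at $A=\{\ell>\theta\}$. For either sign of $\lambda$, this gives
$$e^{\lambda h(\lambda)}=\theta=\frac{1-b+zb}{1-a+za}.\tag{2}$$

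Since $d\lambda/d\theta=(1-a+za)/(z\alpha)$, we obtain
$$s:=(\log\theta)'=\frac{z\alpha}{1-b+zb}=\frac{\beta}{1-a+za}=\frac{zb}{1-b+zb}-\frac{za}{1-a+za},\tag{3}$$
$$\gamma:=-(\log\alpha)'=\frac{za}{1-a+za},\qquad\eta:=(\log\beta)'=\frac{1-b}{1-b+zb}.\tag{4}$$
In particular, $S=\sum_js_j$ and
$$s-\alpha=(z-1)\alpha\eta,\qquad z(\beta-s)=(z-1)\beta\gamma.\tag{5}$$

Exchanging the arms replaces $(\lambda,\theta,\alpha,\beta)$ by $(-\lambda,1/\theta,\beta,\alpha)$. Off a countable set of $\lambda$, it preserves $s$ and exchanges $\gamma$ with $\eta$. Since $\alpha\to0$ as $\lambda\to\infty$, we also have $\beta\to0$ as $\lambda\to-\infty$.

**Marked sets.** Put $R=\lceil U\rceil+4$. We may assume $k>R$, since otherwise every coupling satisfies the upper bound.

Let $\mathcal M_1(\lambda)$ and $\mathcal M_0(\lambda)$ contain each $j$ independently, with probabilities $\alpha_j(\lambda)$ and $\beta_j(\lambda)$ respectively. By (1) and (2), for every set $J$,
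$$\Pr\{\mathcal M_0(\lambda)=J\}=e^{\lambda\{|J|-K(\lambda)\}}\Pr\{\mathcal M_1(\lambda)=J\}.\tag{6}$$
The two sets therefore have the same law given their size. Let $\pi_j(\lambda)$ be the probability that $j$ is included given size $R$. Define
$$u(\lambda)=\Pr\{|\mathcal M_1(\lambda)|<R\},\qquad v(\lambda)=\Pr\{|\mathcal M_0(\lambda)|<R\}.$$
These functions are positive and locally Lipschitz, with $u(\infty)=v(-\infty)=1$. Differentiating in each inclusion probability gives
$$u'=\Pr(|\mathcal M_1|=R)\sum_j\pi_j\gamma_j,\qquad-v'=\Pr(|\mathcal M_0|=R)\sum_j\pi_j\eta_j.$$
Thus
$$\xi:=-\frac{v'}{u'}=e^{\lambda\{R-K(\lambda)\}}\kappa,\qquad\text{where}\quad\kappa=\frac{\sum_j\pi_j\eta_j}{\sum_j\pi_j\gamma_j}.\tag{7}$$

**Lemma 7.** *The function $\min\{2,\max(\frac12,\xi)\}$ is nondecreasing.*

*Proof. Step 1: $z^4\kappa$ is nondecreasing.* Given size $R$, the derivative of $\log\pi_j$ with respect to $\operatorname{logit}\alpha_i$ is
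$$\Pr(i\in\mathcal M_1\mid j\in\mathcal M_1,\ |\mathcal M_1|=R)-\pi_i.$$
This equals $1-\pi_j$ for $i=j$. It is nonpositive for $i\ne j$, by (E) applied to the outcomes other than $j$. The derivatives sum to zero over $i$.

By (1) and the monotonicity of $\alpha_i$ and $\beta_i$, we have $(\operatorname{logit}\alpha_i)'\in[-1,0]$. Hence $|(\log\pi_j)'|\le1$.

Since $a_j$ and $b_j$ are nonincreasing, (4) shows that $z\eta_j$ is nondecreasing and $\gamma_j/z$ is nonincreasing. So $z^2\sum\pi_j\eta_j$ is nondecreasing and $z^{-2}\sum\pi_j\gamma_j$ is nonincreasing.

*Step 2: if $\lambda>0$ and $S(\lambda)>R-4$, then $\xi(\lambda)\ge2$.* Fix such a $\lambda$, and write $K,S$ for the values there. The definition of $U$ forces
$$K+\frac{\log2}{\lambda}\le R-4<S.\tag{8}$$
Define $\sigma_j(t)$ by $\operatorname{logit}\sigma_j(t)=\operatorname{logit}\alpha_j+t$, and put $m(t)=\sum_j\sigma_j(t)$. By (1) and (2),
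$$\sigma_j(0)=\alpha_j,\qquad\sigma_j(\lambda)=\beta_j,\qquad K=\frac1\lambda\int_0^\lambda m(t)\,dt.$$
By (5), $S\le m(\lambda)$.

Let $t_j$ solve $\sigma_j(t_j)=\pi_j$. Shifting all logits by $t_j$ leaves the law given the size unchanged. After this shift, the conditional and unconditional probabilities of including $j$ agree. By Bayes' rule, the number of other elements included is then equally likely to be $R-1$ or $R$. By (D), both values are modes and the mean of that number lies in $[R-1,R]$. Therefore
$$R-1\le m(t_j)\le R+1.$$

By (8), $m(t_j)>K\ge m(0)$, so $\pi_j\ge\alpha_j$. Also, with $t^*=\max_jt_j$,
$$\sum_j(\pi_j-\beta_j)^+\le\{m(t^*)-m(\lambda)\}^+\le(R+1-S)^+\le5.$$
Using (5) and $\gamma_j\le1$,
$$\kappa\ge\frac{\sum_j\alpha_j\eta_j}{\sum_j\beta_j\gamma_j+5}=\frac{S-m(0)}{z\{m(\lambda)-S\}+5(z-1)}.$$

Put $x=K-m(0)$. Since $|m''|\le m'$, values of $m'$ on $[0,\lambda]$ differ by a factor of at most $z$. Hence
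$$m(\lambda)-K=\frac1\lambda\int_0^\lambda t\,m'(t)\,dt\le\frac z\lambda\int_0^\lambda t\,m'(\lambda-t)\,dt=zx.$$
Combining this with (8),
$$\kappa\ge\frac{x+(\log2)/\lambda}{z^2x+5z}\ge z^{-4}.$$
The last inequality uses $5\lambda e^{-3\lambda}\le5/(3e)<\log2$. Now (7) and (8) give $\xi\ge e^{\lambda(R-4-K)}\ge2$.

Exchanging the arms shows that $\xi\le\frac12$ at almost every $\lambda<0$ with $S(\lambda)>R-4$.

*Step 3.* Write
$$f=\log\xi=\lambda\{R-4-K(\lambda)\}+\log(z^4\kappa).$$
The second term is nondecreasing and right continuous. The first is locally Lipschitz with derivative $R-4-S$. By Step 2, this derivative is nonnegative almost everywhere on $\{|f|<\log2\}$.

If the lemma fails, there are $\lambda_1<\lambda_2$ and $-\log2\le y_2<y_1\le\log2$ with $f(\lambda_1)\ge y_1$ and $f(\lambda_2)\le y_2$. The function $f$ is right continuous and jumps only upward. We may therefore take $\lambda_2$ to be the first point after $\lambda_1$ with $f\le y_2$, and then $\lambda_1$ to be the last point before $\lambda_2$ with $f\ge y_1$. Between them $|f|<\log2$. Hence $f(\lambda_2)\ge f(\lambda_1)$, a contradiction. ∎

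**Lemma 8.** *There is a continuous function $H$ such that $H/u$ is nondecreasing, $(1-H)/v$ is nonincreasing, and both take values in $[0,1]$.*

*Proof.* By Lemma 7, there is $\lambda_*\in[-\infty,\infty]$ with $\xi\le1$ to its left and $\xi\ge1$ to its right. Put $c=1/\{u(\lambda_*)+v(\lambda_*)\}\ge\frac12$. Let $H=cu$ for $\lambda\le\lambda_*$ and $H=1-cv$ for $\lambda\ge\lambda_*$. This function is continuous and nondecreasing, with values in $[0,1]$.

To the left of $\lambda_*$, $H/u$ is constant. To the right, its derivative has the sign of $c\xi u-H$. There are two cases.

If $\xi(\lambda)<2$, then $\xi\le\xi(\lambda)$ on $(\lambda_*,\lambda]$ by Lemma 7, so
$$H(\lambda)=cu(\lambda_*)+c\int_{\lambda_*}^\lambda\xi u'\le c\,\xi(\lambda)u(\lambda).$$
If $\xi(\lambda)\ge2$, then $\xi\ge2$ on $[\lambda,\infty)$, so
$$1-H(\lambda)=cv(\lambda)\ge c\int_\lambda^\infty\xi u'\ge1-u(\lambda),$$
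and $H\le u\le c\xi u$ at $\lambda$.

Thus $H/u$ is nondecreasing, and its limit at $+\infty$ is $H(\infty)\le1$. The claim for $(1-H)/v$ follows by reflecting $\lambda$ and replacing $(u,v,\xi,H)$ with $(v,u,1/\xi,1-H)$. ∎

### 7.2 Proofs of theorems

**Proof of Theorem 1.** *Lower bound.* Take a coupling with $N\le r$ and any sets $A_j$. The counts $C_x=\sum_j1\{Y_x^j\in A_j\}$ satisfy $C_1\le C_0+r$. For either sign of $\lambda$,
$$\lambda^{-1}\log Ee^{\lambda C_1}-\lambda^{-1}\log Ee^{\lambda C_0}\le r.$$
Each expectation factorizes, and optimizing the $A_j$ gives $K(\lambda)\le r$. Taking means gives $K(0)\le r$. Overlap was not used here.

*Upper bound: stopping at a common level.* Draw $Y_1\sim Q$ and independent uniform variables $V_j$ on $(0,1)$. Mark $j$ at level $\lambda$ if $V_j\ell_j(Y_1^j)>\theta_j(\lambda)$. The marked set has the law of $\mathcal M_1(\lambda)$ and grows as $\lambda$ decreases.

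Let $T_j\in[-\infty,\infty)$ be the level below which $j$ is marked. The $T_j$ are independent and have no finite atoms. Their $R$th largest value $\Lambda_1$ satisfies $\Pr(\Lambda_1\le\lambda)=u(\lambda)$.

Separately draw $Y_0\sim P$ with new uniform variables, and mark $j$ if $V_j\theta_j(\lambda)>\ell_j(Y_0^j)$. This set has the law of $\mathcal M_0(\lambda)$ and grows as $\lambda$ increases. The level $\Lambda_0$ of the $R$th mark satisfies $\Pr(\Lambda_0>\lambda)=v(\lambda)$.

In both arms, given that $j$ is unmarked at $\lambda$, its value has density proportional to
$$\min\{q_j,\theta_j(\lambda)p_j\}.\tag{9}$$

By Lemma 8, there are variables $Z_1,Z_0\in[-\infty,\infty]$, independent of everything else, with
$$\Pr(Z_1\le\lambda)=\frac{H(\lambda)}{u(\lambda)},\qquad\Pr(Z_0>\lambda)=\frac{1-H(\lambda)}{v(\lambda)}.$$
The stopping levels $\tau_1=\max(\Lambda_1,Z_1)$ and $\tau_0=\min(\Lambda_0,Z_0)$ then both have distribution function $H$. We set them equal and couple the arms given their common value $\lambda$.

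*Upper bound: aligning the marked sets.* Suppose first that $\lambda$ is finite. Let $\nu$ be the law of the marked set at level $\lambda$ given size $R-1$. By (6), it is the same in both arms. Given $\tau_1=\lambda$, the treated arm is a mixture of the following cases.

(i) $Z_1=\lambda$, and the independent outcomes are conditioned on having exactly $n\le R-1$ marks at $\lambda$.

(ii) $T_j=\lambda$ for one index $j$, which we count as marked. The other outcomes are independent of outcome $j$ and are conditioned on having exactly $R-1$ marks at $\lambda$.

In each case we couple the marked set $\mathcal M_1$ with a set $\mathcal T\sim\nu$ so that $|\mathcal M_1\setminus\mathcal T|\le1$. In case (i), (E) gives $\mathcal M_1\subseteq\mathcal T$.

In case (ii), take $\mathcal T=\mathcal M_1\setminus\{j\}$ with probability $\nu(j\notin\mathcal T)$. Otherwise, use (E) to delete one element from $\mathcal M_1\setminus\{j\}$, and then add $j$. These two branches produce $\nu$ conditioned on $j\notin\mathcal T$ and on $j\in\mathcal T$ respectively.

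The same construction applies to the control arm. Join the two arms through a common $\mathcal T$. Then
$$|\mathcal M_0\cup\mathcal M_1|\le R+1.$$
These couplings are on finite sets and can be chosen measurably in $\lambda$.

Given the level, the case and the marked set, the outcomes within each arm are independent. Outside $\mathcal M_0\cup\mathcal M_1$ they have the common law (9). Draw the pairs $(Y_0^j,Y_1^j)$ independently across $j$ from these conditional margins, making them equal outside $\mathcal M_0\cup\mathcal M_1$. This preserves $P$ and $Q$ and gives $N\le R+1$.

It remains to treat infinite levels. If $\lambda=+\infty$, then $Z_1=+\infty$, no treated outcome is marked, and the conditional law of $Y_1$ is $Q$. In the control arm, at most $R-1$ outcomes are ever marked. Given that set, the outcomes are independent. Each unmarked one has density proportional to $\lim_{\lambda\to\infty}\min(p_j,q_j/\theta_j)=q_j/\theta_j(\infty)$, so its law is $Q_j$. The unmarked outcomes can again be made equal in the two arms. The case $\lambda=-\infty$ is symmetric.

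Hence $\delta\le R+1=\lceil U\rceil+5$. ∎

**Proof of Corollary 2.** (a) First assume overlap. Fix an outcome and $\lambda\ne0$, hold $a$ and $b$ at their values at $\lambda$, and put
$$d(t)=\frac{d}{dt}\log\frac{1-b+be^t}{1-a+ae^t}=\frac{(b-a)e^t}{(1-a+ae^t)(1-b+be^t)}.$$
Then $d(\lambda)=s(\lambda)$ by (3), and the average of $d$ between $0$ and $2\lambda$ is at most $h(2\lambda)$.

The function $1/d$ is a nonnegative combination of $e^t$, $1$ and $e^{-t}$. Its average on the same interval is therefore at most $\sinh\lambda/\{\lambda d(\lambda)\}$. Jensen's inequality gives $s(\lambda)\le h(2\lambda)\sinh\lambda/\lambda$. Summing over outcomes,
$$S(\lambda)\le L\,\frac{\sinh\lambda}{\lambda}\le L\Big(1+\frac{\lambda^2}5\Big)\qquad\text{for }|\lambda|\le\tfrac32.$$

Let $M=\max(L,1)$. Use this bound when $|\lambda|\le\frac32M^{-1/3}$, and use $K(\lambda)\le L$ otherwise. This yields $U\le L+\frac12M^{1/3}$, so $\lceil U\rceil+5\le L+\frac12L^{1/3}+7$.

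Without overlap, replace the margins by $(1-\epsilon)P_j+\epsilon Q_j$ and $(1-\epsilon)Q_j+\epsilon P_j$, with $0<\epsilon<\frac12$. These overlap, and no $h_j$ increases. The resulting couplings are tight, and the set $\{N\le r\}$ is closed. A weak limit as $\epsilon\downarrow0$ therefore satisfies the same bound.

(b) Let $\bar h=\sup h$, so that $L=k\bar h$. For small positive $\lambda$, the set $\{\ell>\theta\}$ is constant. There $s$ agrees with an analytic function whose value at zero is $h(0)$. Thus $s-h(0)$ has a constant sign on some interval $(0,\epsilon)$.

If this sign is nonpositive, then $s\le\bar h$ on the interval. If it is positive, then $h(0)<\bar h$, because $h(\lambda)$ is the average of $s$ over $(0,\lambda)$. Decreasing $\epsilon$ then gives $s\le\bar h$ again. The same argument applies to the left of zero. Hence $U\le L+(\log2)/\epsilon$, with $\epsilon$ independent of $k$. ∎

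**Proof of Proposition 3.** Every coupling has $EN\ge D$, so $\delta\ge\lceil D\rceil$.

Conversely, lay half-open intervals of lengths $h_j(0)$ end to end. Select those that meet $V+\mathbb Z$, where $V$ is uniform on $(0,1)$. Outcome $j$ is selected with probability $h_j(0)$, and at most $\lceil D\rceil$ outcomes are selected. Draw each pair $(Y_0^j,Y_1^j)$ from a maximal coupling of $P_j$ and $Q_j$, conditioned to differ if $j$ is selected and to agree otherwise. The margins are correct and $N\le\lceil D\rceil$. ∎

**Proof of Theorem 4.** We show that $s_j(\lambda)\le s_j(0)=h_j(0)$ for all $\lambda$. This gives $U\le D$, and Theorem 1 then applies.

Fix an outcome with shift $\mu\ne0$. The variable $\log\ell$ under $Q$ and the variable $-\log\ell$ under $P$ both have the $\mathcal N(\mu^2/2,\mu^2)$ density $\varphi$. With $t=\log\theta$, we have $\alpha=F(t)$ and $\beta=F(-t)$, where
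$$F(t)=\int_0^\infty(1-e^{-x})\varphi(t+x)\,dx.$$
Writing $G=-F'/F$ gives
$$\frac1s=\frac{d\lambda}{dt}=1+G(t)+G(-t).$$
Since $t=0$ at $\lambda=0$, it suffices to show that $G$ is convex.

Differentiation shows that $\mu^6G''(t)$ is the third central moment of the density $w(x)\propto(1-e^{-x})\varphi(t+x)$ on $(0,\infty)$. Let $\bar x$ be its mean. We use the sign change argument for skewness of MacGillivray (1981).

The function $(\log w)''=-e^x/(e^x-1)^2-\mu^{-2}$ is increasing. Hence $\log w(\bar x+y)-\log w(\bar x-y)$ is convex on $[0,\bar x)$, and it vanishes at zero. It follows that $\Delta(y)=w(\bar x+y)-w(\bar x-y)$ is nonpositive up to some $y_0\in[0,\bar x]$ and nonnegative afterwards.

Since $\int_0^\infty y\Delta(y)\,dy=0$, the third central moment equals
$$\int_0^\infty y(y^2-y_0^2)\Delta(y)\,dy\ge0.$$
Thus $G$ is convex. ∎

**Proof of Theorem 5.** If $k\le R$, use the quantile coupling in each coordinate. Otherwise consider the last step in the construction of Theorem 1, at a finite level $\lambda$. The conditional densities of an outcome, relative to (9), are proportional to the following functions.

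| | Unmarked | Marked | Index $j$ of case (ii) |
|---|---|---|---|
| Treated | $1$ | $(\ell/\theta-1)^+$ | $1\{\ell>\theta\}$ |
| Control | $1$ | $(\theta/\ell-1)^+$ | $1\{\ell<\theta\}$ |

The first row is nondecreasing in the outcome and the second is nonincreasing. Each treated conditional law therefore stochastically dominates (9), which in turn dominates each control conditional law.

At $\lambda=+\infty$ the treated law is $Q_j$. Relative to it, the control law has density $1$ or density proportional to $1/\ell-1/\theta(\infty)$. Both are nonincreasing. The case $\lambda=-\infty$ is symmetric.

In all cases, couple each pair by its quantiles. This gives $Y_1^j\ge Y_0^j$, with equality outside $\mathcal M_0\cup\mathcal M_1$. The required bounds on $U$ were obtained in the proofs of Corollary 2 and Theorem 4. ∎

**Proof of Proposition 6.** The lower bound follows from Proposition 3. For the upper bound, couple $\mathcal N(0,\rho I)$ and $\mathcal N(\mu,\rho I)$ by Theorem 4, and add the same independent $\mathcal N(0,\Sigma-\rho I)$ vector to both. This gives margins $P$ and $Q$ without changing $N$. By concavity of $\Phi$ on $[0,\infty)$,
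$$\sum_j\Big\{2\Phi\Big(\frac{|\mu_j|}{2\sqrt\rho}\Big)-1\Big\}\le\frac D{\sqrt\rho},$$
which gives the stated bound. ∎
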